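\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Dimension of Reachability Embeddings\\ for Treewidth $t$ Is $t+3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical retrieval, a document is relevant to a query when it can be reached from the query in a directed graph. A reachability embedding represents this relation by the signs of inner products between query vectors and document vectors. Gokhale et al.\ [2026] showed that dimension $O(t\log n)$ suffices for graphs with $n$ nodes and treewidth $t$, and that dimension $\Omega(t/\log(n/t))$ can be necessary.

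We determine the optimal dimension exactly, for every $t$. Every directed graph of treewidth at most $t$ has a reachability embedding of dimension $t+3$, whatever its size or depth, and some directed acyclic graph of treewidth $t$ has none of dimension $t+2$. In particular, the optimal dimension for arbitrarily oriented trees is $4$. As a consequence, the known bound of $k+3$ for hierarchies with $k$ cross-edges improves to $(1/3+o(1))k$.
\end{abstract}

\section{Introduction}

A dense retrieval system maps queries and documents to vectors and decides relevance from their inner product. The dimension of the vectors limits which relevance relations the system can express. In \emph{hierarchical retrieval}, the relation is reachability in a directed graph, usually a directed acyclic graph (DAG). One then wants vectors $a_u,b_v\in\R^d$ whose inner product is positive exactly when $u$ can reach $v$, with $d$ as small as possible.

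\citet{you} obtained dimension roughly $O(s\log n)$ when each query has at most $s$ relevant documents out of $n$. \citet{gokhale} gave bounds that remain useful for deep hierarchies. They embed rooted trees in dimension $3$, and their main theorem embeds every directed graph of treewidth $t$ in dimension $O(t\log n)$. They also prove a lower bound of $\Omega(t/\log(n/t))$ by counting sign patterns.

Their construction recurses on balanced separators and spends fresh coordinates at each of $O(\log n)$ levels. This leaves two questions. Must the dimension grow with $n$? If not, what is the optimal dimension as a function of $t$?

\begin{table}[!h]
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\textbf{Graph Class} & \textbf{\citet{gokhale}} & \textbf{This Paper}\\ \hline
Treewidth $t$, upper bound & $O(t\log n)$ & $t+3$ (Theorem~\ref{thm:upper})\\ \hline
Treewidth $t$, lower bound & $\Omega(t/\log(n/t))$ & $t+3$ (Theorem~\ref{thm:lower})\\ \hline
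Arbitrarily oriented trees & between $3$ and $O(\log n)$ & exactly $4$\\ \hline
$k$ cross-edges, upper bound & $k+3$ & $(1/3+o(1))k$ (Corollary~\ref{cor:cross})
\end{tabular}}
\caption{Worst-case dimension of reachability embeddings. The lower bound $t+3$ holds once $n\ge C\cdot 2^t$, for an absolute constant $C$.\label{tab:results}}
\end{table}

\paragraph{Our results} We settle both questions; see Table~\ref{tab:results}.
\begin{itemize}
\item \emph{Upper bound.} Dimension $t+3$ suffices for every directed graph of treewidth at most $t$. This is two more than the number of vertices in a single bag of a tree decomposition. We insert the vertices one at a time, and an insertion neither adds a coordinate nor moves an earlier vector.
\item \emph{Lower bound.} For every $t\ge0$, some DAG of treewidth $t$ requires dimension $t+3$. Its directed paths have at most two edges, so the worst case already occurs among very shallow hierarchies.
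\end{itemize}

For example, \citet{gokhale} report that WordNet has treewidth at most $37$, and they compute an embedding of dimension $152$. Our theorem shows that one of dimension $40$ exists. The theorem concerns dimension only: our coordinates are rational, but they may have exponentially many bits, and we do not claim a floating-point implementation. Appendix~\ref{app:related} discusses related work and the earlier techniques that we use.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. All graphs are finite. In a directed graph $G$, we write $u\reach_G v$, or simply $u\reach v$, if some directed path leads from $u$ to $v$. Paths of length zero count, so every vertex reaches itself.

\begin{definition}[Reachability embedding; \citealp{gokhale}]
A reachability embedding of $G$ in dimension $d$ assigns vectors $a_v,b_v\in\R^d$ to each vertex $v$ so that, for all $u$ and $v$,
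\[
\ip{a_u}{b_v}>0\iff u\reach_G v .
\]
\end{definition}

\begin{definition}[Treewidth]
A tree decomposition of a graph is a tree whose nodes are sets of vertices, called bags. The bags containing any given vertex must form a nonempty subtree, and the two ends of each edge must share a bag. The treewidth is the least $t$ for which some tree decomposition has all bags of size at most $t+1$. For a directed graph, edge directions are ignored.
\end{definition}

We use three standard facts; see \citet{bodlaender} and \citet[Chapter~12]{diestel}.

\begin{lemma}\label{lem:tw}
Let $G$ have treewidth at most $t$.
\begin{enumerate}
\item[(a)] Every minor of $G$ has treewidth at most $t$.
\item[(b)] If $G$ has at least $t+1$ vertices, it has a tree decomposition in which every bag has exactly $t+1$ vertices and adjacent bags share exactly $t$ vertices.
\item[(c)] In any tree decomposition, let $Z,Z'$ be consecutive bags on the tree path from a bag $X$ to a bag $Y$. Then every path in $G$ between a vertex of $X$ and a vertex of $Y$ meets $Z\cap Z'$.
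\end{enumerate}
\end{lemma}

\section{Optimal Reachability Embeddings Parameterized by Treewidth}\label{sec:upper}

Our main result is the following upper bound, which allows directed cycles.

\begin{theorem}\label{thm:upper}
For every $t\ge0$, every directed graph of treewidth at most $t$ has a reachability embedding of dimension $t+3$.
\end{theorem}

We process a tree decomposition from the root downward. A new vertex $v$ shares its bag with $t$ earlier vertices. Its vector $a_v$ is the sum of the vectors $a_s$ of those that it reaches, plus a small correction, and $b_v$ is defined symmetrically. The correction ensures that $\ip{a_v}{b_v}>0$. It is orthogonal to the vectors $b_s$ of the other vertices in the bag, and has negative inner product with every other existing $b_u$. Hence it creates no false positives. Making the corrections shrink quickly enough prevents false negatives.

The main difficulty is to find such a correction at every step in a space of fixed dimension. For this we keep two auxiliary vectors for each bag, called its \emph{guards}. They lie in the two dimensions that the bag leaves unused. When a vertex is dropped from the bag, a third dimension becomes available, and the guards can move along a parabola. A nearby point of the parabola supplies new guards, and its tangent supplies the correction. The old guards remain valid, so a bag may have any number of children.

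\paragraph{Setup.} Contracting each strongly connected component gives a DAG of treewidth at most $t$, by Lemma~\ref{lem:tw}(a). An embedding of this DAG yields one of the original graph, by giving each vertex the vectors of its component. We may also add isolated vertices. So assume that $G$ is a DAG with $n\ge t+1$ vertices.

Take a decomposition as in Lemma~\ref{lem:tw}(b), root it, and list its bags with parents before children. Each non-root bag has exactly one vertex outside its parent, and it is the topmost bag containing that vertex. We can therefore name the vertices $1,\dots,n$ and the bags $X_{t+1},\dots,X_n$ so that the root is $X_{t+1}=[t+1]$ and, for $v>t+1$,
\[
X_v=S_v\cup\{v\},\qquad S_v=X_v\cap X_{\pi(v)},\qquad |S_v|=t .
\]
Here $X_{\pi(v)}$ is the parent of $X_v$, and $\pi(v)<v$. Note that $X_i\subseteq[i]$. Throughout this section, $\reach$ refers to the whole graph $G$, including vertices that have not yet been inserted.

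We first state the invariant that the construction maintains.

\begin{definition}[Partial embedding]
For $t+1\le m\le n$, a partial embedding of stage $m$ consists of vectors $a_u,b_u\in\R^{t+3}$ for $u\in[m]$, and nonzero guards $p_i,q_i\in\R^{t+3}$ for $t+1\le i\le m$. The following must hold for all $u,w\in[m]$ and $t+1\le i,j\le m$.
\begin{enumerate}
\item[(P1)] If $u\not\reach w$, then $\ip{a_u}{b_w}\le0$.
\item[(P2)] If $u,w\in X_i$, then $\ip{a_u}{b_w}$ is positive when $u\reach w$, and zero otherwise.
\item[(P3)] Both $\ip{p_i}{b_u}$ and $\ip{a_u}{q_i}$ are zero when $u\in X_i$, and negative otherwise.
\item[(P4)] $\ip{p_i}{q_j}$ is zero when $i=j$, and negative otherwise.
\end{enumerate}
\end{definition}

These conditions are unchanged if we exchange $a$ with $b$, exchange $p$ with $q$, and reverse all edges. This is the symmetry that we invoke below. The next lemma constructs the parabolas.

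\begin{lemma}\label{lem:curve}
Let $t+1<v\le n$, and fix a partial embedding of stage $v-1$. There are polynomial curves $p,q:\R\to\R^{t+3}$ with the following properties.
\begin{enumerate}
\item[(i)] $\ip{p(\tau)}{q(\sigma)}=-(\tau-\sigma)^2$ for all $\tau,\sigma$.
\item[(ii)] $\ip{p(\tau)}{b_s}=\ip{a_s}{q(\tau)}=0$ for all $\tau$ and all $s\in S_v$.
\item[(iii)] For all sufficiently small $\tau>0$, the numbers
\[
\ip{p(\tau)}{b_u},\qquad \ip{a_u}{q(\tau)},\qquad \ip{p(\tau)}{q_j},\qquad \ip{p_j}{q(\tau)}
\]
are negative for all $u\in[v-1]\setminus S_v$ and $t+1\le j<v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i=\pi(v)$ and write $X_i=S_v\cup\{x\}$. Let $A$ and $B$ be the spans of $\{a_s:s\in X_i\}$ and $\{b_s:s\in X_i\}$. Let $P$ be the matrix with entries $P_{ss'}=\ip{a_s}{b_{s'}}$ for $s,s'\in X_i$. When $X_i$ is listed in a topological order of $G$, (P2) shows that $P$ is triangular with positive diagonal. Thus $P$ is invertible and $(P^{-1})_{xx}=1/P_{xx}$. Define
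\[
f=\sum_{s\in X_i}(P^{-1})_{xs}\,a_s\in A,\qquad
g=2P_{xx}\sum_{s\in X_i}(P^{-1})_{sx}\,b_s\in B .
\]
For $s\in X_i$, these vectors satisfy
\begin{equation}\label{eq:fg}
\ip{f}{b_s}=\mathbf 1[s=x],\qquad \ip{a_s}{g}=2P_{xx}\mathbf 1[s=x],\qquad \ip{f}{g}=2 .
\end{equation}

Since $P$ is invertible, $A$ and $B$ have dimension $t+1$, and $A\cap B^\perp=B\cap A^\perp=\{0\}$. Hence $B^\perp$ and $A^\perp$ are two-dimensional, and the inner product is a nondegenerate pairing between them. By (P3), we have $p_i\in B^\perp$ and $q_i\in A^\perp$.

As $q_i\ne0$, there is $\bar p\in B^\perp$ with $\ip{\bar p}{q_i}=1$. As $p_i\ne0$ and $\ip{p_i}{q_i}=0$, the vectors $p_i,\bar p$ form a basis of $B^\perp$. So there is $\bar q\in A^\perp$ with $\ip{p_i}{\bar q}=1$ and $\ip{\bar p}{\bar q}=0$. Set
\[
p(\tau)=p_i-\tau f-\tau^2\bar p,\qquad q(\sigma)=q_i-\sigma g-\sigma^2\bar q .
\]

Of the nine inner products between $p_i,f,\bar p$ and $q_i,g,\bar q$, the only nonzero ones are $\ip{p_i}{\bar q}=1$, $\ip{f}{g}=2$ and $\ip{\bar p}{q_i}=1$. Therefore $\ip{p(\tau)}{q(\sigma)}=-\sigma^2+2\tau\sigma-\tau^2$, which is (i). Property (ii) follows from \eqref{eq:fg}, because $p_i,\bar p\in B^\perp$ and $q_i,\bar q\in A^\perp$.

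For (iii), the cases $u=x$ and $j=i$ are given by
\[
\ip{p(\tau)}{b_x}=-\tau,\qquad \ip{a_x}{q(\tau)}=-2P_{xx}\tau,\qquad
\ip{p(\tau)}{q_i}=\ip{p_i}{q(\tau)}=-\tau^2 .
\]
The finitely many remaining numbers are negative at $\tau=0$ by (P3) and (P4), so they stay negative for small $\tau$.
\end{proof}

We now use these curves to insert one vertex. The correction can be made as small as we wish.

\begin{lemma}\label{lem:extend}
Let $t+1<v\le n$ and $\delta>0$. Every partial embedding of stage $v-1$ extends to one of stage $v$ in which
\begin{equation}\label{eq:rec}
a_v=\hat a_v+\sum_{s\in S_v:\ v\reach s}a_s,\qquad
b_v=\hat b_v+\sum_{s\in S_v:\ s\reach v}b_s,\qquad
\|\hat a_v\|,\|\hat b_v\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Take the curves of Lemma~\ref{lem:curve} and fix $\tau>0$ as in (iii). The new guards are $p_v=p(\tau)$ and $q_v=q(\tau)$, which are nonzero by (iii). For $\varepsilon,\kappa>0$ to be chosen, put
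\[
\hat a_v=\kappa\bigl(p(\tau)+\varepsilon p'(\tau)\bigr),\qquad
\hat b_v=\kappa\bigl(q(\tau)+\varepsilon q'(\tau)\bigr),
\]
where primes denote derivatives. Differentiating (i) gives $\ip{p'(\tau)}{q(\tau)}=\ip{p(\tau)}{q'(\tau)}=0$ and $\ip{p'(\tau)}{q'(\tau)}=2$. Together with (i), (ii) and the derivative of (ii), this yields
\begin{equation}\label{eq:zero}
\begin{gathered}
\ip{\hat a_v}{\hat b_v}=2\kappa^2\varepsilon^2,\qquad
\ip{\hat a_v}{q_v}=\ip{p_v}{\hat b_v}=0,\\
\ip{\hat a_v}{b_s}=\ip{a_s}{\hat b_v}=0\quad\text{for }s\in S_v .
\end{gathered}
\end{equation}
By (iii), we can choose $\varepsilon$ so small that, for every $\kappa>0$,
\begin{equation}\label{eq:neg}
\ip{\hat a_v}{b_u},\ \ip{a_u}{\hat b_v},\ \ip{\hat a_v}{q_j},\ \ip{p_j}{\hat b_v}\ <\ 0
\qquad\text{for }u\in[v-1]\setminus S_v,\ t+1\le j<v .
\end{equation}
Then choose $\kappa$ so small that $\|\hat a_v\|,\|\hat b_v\|\le\delta$, and define $a_v,b_v$ by \eqref{eq:rec}. We check the new instances of each condition, omitting those that follow by symmetry.

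\begin{itemize}
\item \textbf{(P1).} Let $u<v$ with $v\not\reach u$. Every $s\in S_v$ with $v\reach s$ satisfies $s\not\reach u$, so $\ip{a_s}{b_u}\le0$. Also $\ip{\hat a_v}{b_u}\le0$ by \eqref{eq:zero} and \eqref{eq:neg}. Thus $\ip{a_v}{b_u}\le0$.

\item \textbf{(P2).} Pairs within $S_v$ satisfy the condition because they lie in the parent bag. For $u\in S_v$, \eqref{eq:zero} gives
\[
\ip{a_v}{b_u}=\sum_{s\in S_v:\ v\reach s}\ip{a_s}{b_u}.
\]
All terms are nonnegative, and the term of $s$ is positive exactly when $s\reach u$. If $v\reach u$, then $s=u$ contributes a positive term. Otherwise every term is zero. Finally, $\ip{a_v}{b_v}$ equals $2\kappa^2\varepsilon^2$ plus nonnegative terms $\ip{a_s}{b_{s'}}$ with $s,s'\in S_v$, so it is positive.

\item \textbf{(P3).} For $u<v$, the number $\ip{p_v}{b_u}$ has the required sign by (ii) and (iii). We have $\ip{p_v}{b_v}=0$ by (ii) and \eqref{eq:zero}. For $j<v$ we have $v\notin X_j$, and $\ip{p_j}{b_v}$ is the sum of $\ip{p_j}{\hat b_v}<0$ and terms $\ip{p_j}{b_s}\le0$.

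\item \textbf{(P4).} This follows from (i) and (iii). \qedhere
\end{itemize}
\end{proof}

A partial embedding of stage $n$ has no false positives, and it is correct within each bag. It remains to choose the sizes of the corrections so that reachable pairs far apart in the decomposition also have positive inner product.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the setup above.

\paragraph{Construction.}
Let $e_1,\dots,e_{t+3}$ be the standard basis. For $s\in[t+1]$, set
\[
a_s=\frac1{t+1}\sum_{s'\in[t+1]:\ s\reach s'}e_{s'},\qquad b_s=e_s,
\]
and set $p_{t+1}=e_{t+2}$ and $q_{t+1}=e_{t+3}$. This is a partial embedding of stage $t+1$. Once stage $i$ has been built, define
\[
\mu_i=\min\{\ip{a_s}{b_{s'}}: s,s'\in X_i,\ s\reach s'\},
\]
which is positive by (P2). For $v=t+2,\dots,n$ in turn, apply Lemma~\ref{lem:extend} with
\[
\delta=\delta_v:=4^{-n}\min_{t+1\le i<v}\mu_i .
\]
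The initial vectors have norm at most $1$, and $\delta_v\le\mu_{t+1}\le1$. Since $1+\sum_{s=1}^{u-1}2^{s-1}=2^{u-1}$, induction using \eqref{eq:rec} gives
\begin{equation}\label{eq:norm}
\|a_u\|,\|b_u\|\le2^{u-1}\qquad\text{for all }u\in[n].
\end{equation}

\paragraph{Expansion in an ancestor bag.}
Fix a bag $X_z$, and let $U$ be the union of $X_z$ and its descendant bags. Suppose $u\in U\setminus X_z$. The bags containing $u$ form a subtree that avoids $X_z$, so all of them lie strictly below $X_z$. Hence $u>z$, the bag $X_u$ is a proper descendant of $X_z$, and $S_u\subseteq U\cap[u-1]$. In particular, $\delta_u\le4^{-n}\mu_z$.

We approximate the vectors of $U$ by dropping all corrections made below $X_z$. Put $\tilde a_u=a_u$ and $\tilde b_u=b_u$ for $u\in X_z$. For $u\in U\setminus X_z$, define recursively
\[
\tilde a_u=\sum_{w\in S_u:\ u\reach w}\tilde a_w,\qquad
\tilde b_u=\sum_{w\in S_u:\ w\reach u}\tilde b_w .
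\]
The same induction as for \eqref{eq:norm} shows that, for $u\in U$,
\begin{equation}\label{eq:err}
\|\tilde a_u\|,\|\tilde b_u\|\le2^{u-1},\qquad
\|a_u-\tilde a_u\|,\|b_u-\tilde b_u\|\le2^{u-1}4^{-n}\mu_z .
\end{equation}
Unrolling the recursion writes $\tilde a_u$ as a sum of vectors $a_s$ with $s\in X_z$, possibly empty and possibly with repetitions. The same holds for $\tilde b_u$ and the vectors $b_s$. We claim the following for all $u\in U$ and $y\in X_z$.
\begin{itemize}
\item[($*$)] If $u\reach y$, the sum for $\tilde a_u$ contains a term $a_s$ with $s\reach y$. If $y\reach u$, the sum for $\tilde b_u$ contains a term $b_s$ with $y\reach s$.
\end{itemize}
By symmetry it suffices to prove the first statement, which we do by induction on $u$. If $u\in X_z$, take $s=u$. Otherwise the tree path from $X_u$ to $X_z$ begins with $X_u,X_{\pi(u)}$. By Lemma~\ref{lem:tw}(c), a directed path from $u$ to $y$ contains some $w\in S_u$. Since $u\reach w$, the sum for $\tilde a_u$ contains the sum for $\tilde a_w$. Since $w\reach y$ and $w<u$, the latter contains a suitable term.

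\paragraph{Correctness.}
Let $u,v$ be any two vertices.
\begin{itemize}
\item \textbf{Case 1: $u\not\reach v$.} Then $\ip{a_u}{b_v}\le0$ by (P1).

\item \textbf{Case 2: $u\reach v$.} Choose a bag containing $u$ and a bag containing $v$, and let $X_z$ be their lowest common ancestor. A directed path from $u$ to $v$ contains some $y\in X_z$. This is immediate if the two bags coincide, and follows from Lemma~\ref{lem:tw}(c) otherwise.

Expand $u$ and $v$ in $X_z$. Then $\ip{\tilde a_u}{\tilde b_v}$ is a sum of terms $\ip{a_s}{b_{s'}}$ with $s,s'\in X_z$, all nonnegative by (P2). By ($*$), one of these terms has $s\reach y\reach s'$. Hence $\ip{\tilde a_u}{\tilde b_v}\ge\mu_z$. By \eqref{eq:norm} and \eqref{eq:err},
\begin{align*}
\ip{a_u}{b_v}
&\ge\ip{\tilde a_u}{\tilde b_v}-\|a_u-\tilde a_u\|\,\|b_v\|-\|\tilde a_u\|\,\|b_v-\tilde b_v\|\\
&\ge\mu_z-2\cdot4^{n-1}\cdot4^{-n}\mu_z=\mu_z/2>0 .
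\end{align*}
\end{itemize}
Thus $a,b$ form a reachability embedding in $\R^{t+3}$.
\end{proof}

\paragraph{Strict signs.} Unreachable pairs can be given strictly negative inner products in the same dimension. Add $t+1$ isolated vertices, and attach to the decomposition a path of $t+1$ bags that swaps them in one at a time. The last bag $X_j$ contains no original vertex, so (P3) gives $\ip{p_j}{b_v}<0$ for every original $v$. Now replace each $a_u$ by $a_u+\eta p_j$ for a small $\eta>0$. The reachability matrix therefore has sign rank at most $t+3$ in the usual strict sense.

\paragraph{Precision.} Every choice above solves rational linear equations or picks a sufficiently small positive number, so all coordinates can be taken rational. However, $\mu_v$ can be smaller than $\delta_v^2$, so their bit length can grow exponentially with $n$. We leave open whether dimension $t+O(1)$ is possible with polynomially many bits.

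\section{Reachability Embeddings Parameterized by Cross-Edges}

Given a directed spanning forest $F$ of a DAG $G$, an edge $(u,v)$ of $G$ is a \emph{cross-edge} if $u\not\reach_F v$. \citet[Theorem~4.1]{gokhale} spend one coordinate on each cross-edge and obtain dimension $k+3$. Because the coefficient of $t$ in Theorem~\ref{thm:upper} is $1$, the theorem improves this bound too.

\begin{corollary}\label{cor:cross}
A DAG with $k$ cross-edges with respect to some spanning forest has a reachability embedding of dimension $(1/3+o(1))k$ as $k\to\infty$, uniformly in the number of vertices.
\end{corollary}

The proof is a standard reduction to cubic graphs. We use the theorem of \citet{fomin} that graphs with $N$ vertices and maximum degree at most $3$ have pathwidth, and hence treewidth, at most $(1/6+o(1))N$.

\begin{proof}
Delete every edge that is neither a forest edge nor a cross-edge. This preserves reachability. The underlying graph $H$ of what remains has cycle rank at most $k$, where the cycle rank is the number of edges, minus the number of vertices, plus the number of components.

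Replacing vertices of high degree by paths gives a graph of maximum degree at most $3$ that has the same cycle rank and contains $H$ as a minor. In this graph, repeatedly delete a vertex of degree at most $2$, joining its neighbors if it has two that are nonadjacent. No degree increases, and neither does the cycle rank. Each step can be undone in a tree decomposition by attaching a bag of size at most $3$.

The process ends with an empty graph or a cubic graph. A cubic graph on $N$ vertices has cycle rank greater than $N/2$, so $N<2k$. Hence $H$ has treewidth at most $(1/3+o(1))k$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{A Matching Lower Bound on Embedding Dimension}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be improved for any value of $t$.

\begin{theorem}\label{thm:lower}
For every $t\ge0$, there is a DAG of treewidth $t$ with $O(2^t)$ vertices for which every reachability embedding has dimension at least $t+3$. All its directed paths have at most two edges.
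\end{theorem}

We treat $t=0$ and $t=1$ using linear dependencies among the vectors $b_v$. We then show that each further unit of treewidth forces one more dimension.

\subsection{Lower Bound for Oriented Trees}

The first lemma is a version of the classical fact that a large signed identity matrix has sign rank $3$ \citep{alon}. We include a proof because our definition allows zero inner products.

\begin{lemma}\label{lem:five}
Suppose that $\ip{a_i}{b_j}>0\iff i=j$ for $i,j\in[5]$. Then $a_1,\dots,a_5$ span a space of dimension at least $3$.
\end{lemma}

\begin{proof}
Otherwise, after projecting the $b_j$ onto the span of the $a_i$, we may assume that all ten vectors lie in $\R^2$. The $b_j$ are nonzero, so we can order them cyclically by angle. The five sums of two consecutive angular gaps add up to $4\pi$, so one of them is less than $\pi$. The vector $b_j$ between these two gaps is a nonnegative combination of its two neighbors. This gives $\ip{a_j}{b_j}\le0$, a contradiction.
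\end{proof}

Let $T$ be the oriented tree with vertices $c,x_1,\dots,x_8,y_1,\dots,y_8$ and edges $(x_i,c)$ and $(x_i,y_i)$ for $i\in[8]$.

\begin{lemma}\label{lem:tree}
Every reachability embedding of $T$ has dimension at least $4$.
\end{lemma}

\begin{proof}
Suppose there is an embedding in $\R^3$, padding with zero coordinates if necessary. Let $D=\{c,y_1,y_2,y_3\}$. There is a nontrivial relation $\sum_{w\in D}\lambda_wb_w=0$. Let $D^+$ and $D^-$ be the sets on which $\lambda$ is positive and negative.
\begin{itemize}
\item \textbf{Case 1: both $D^+$ and $D^-$ are nonempty.} Either one of them is a singleton, or both have size $2$. After negating $\lambda$ if necessary, $D^+$ is a singleton $\{w\}$ or a pair $\{c,y_i\}$. Let $u=w$ in the first case and $u=x_i$ in the second. The vertices of $D$ that $u$ reaches are exactly those of $D^+$. So every term of $\sum_{w\in D}\lambda_w\ip{a_u}{b_w}$ is nonnegative, and at least one is positive. This contradicts the relation.

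\item \textbf{Case 2: one of them is empty.} We may assume that $\lambda\ge0$ and $\lambda_{w_0}>0$. For $4\le j\le8$, the vertex $y_j$ reaches nothing in $D$. Every term of $\sum_{w\in D}\lambda_w\ip{a_{y_j}}{b_w}=0$ is then nonpositive, so $\ip{a_{y_j}}{b_{w_0}}=0$. Since $\ip{a_{w_0}}{b_{w_0}}>0$, the vector $b_{w_0}$ is nonzero. Thus $a_{y_4},\dots,a_{y_8}$ lie in a plane, contradicting Lemma~\ref{lem:five}. \qedhere
\end{itemize}
\end{proof}

With Theorem~\ref{thm:upper}, this shows that the optimal dimension for oriented trees is $4$. In particular, the three-dimensional embedding of rooted trees in \citet[Theorem~3.1]{gokhale} does not extend to all orientations.

\subsection{Treewidth-Parameterized Lower Bound}

To raise the dimension, we add sinks that a source may reach or avoid independently of what else it reaches. Taking convex combinations then removes one sink and one dimension at a time.

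\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $t=0$, take five isolated vertices and apply Lemma~\ref{lem:five}. Now let $t\ge1$.

\paragraph{Construction.}
Start with $T$ and add sinks $z_1,\dots,z_{t-1}$. For every $w\in V(T)$ and $J\subseteq[t-1]$, add a source $r_{w,J}$ with an edge to $w$ and an edge to each $z_i$ with $i\in J$. The resulting DAG $G_t$ has $17(2^{t-1}+1)+t-1$ vertices, and its directed paths have at most two edges. Deleting $z_1,\dots,z_{t-1}$ leaves a tree. Adding these $t-1$ vertices to every bag of a decomposition of that tree shows that $G_t$ has treewidth at most $t$.

\paragraph{Dimension bound.}
Let $a,b$ be a reachability embedding of $G_t$ in $\R^d$. For $j=t-1,t-2,\dots,0$, we construct a subspace $L_j$ of dimension $d-(t-1-j)$ and vectors $a^j_{w,J}\in L_j$, for $w\in V(T)$ and $J\subseteq[j]$, such that
\begin{equation}\label{eq:lb}
\ip{a^j_{w,J}}{b_{w'}}>0\iff w\reach_T w',\qquad\qquad
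\ip{a^j_{w,J}}{b_{z_i}}>0\iff i\in J
\end{equation}
for all $w'\in V(T)$ and $i\in[j]$. For $j=t-1$, take $L_j=\R^d$ and $a^j_{w,J}=a_{r_{w,J}}$.

Suppose these objects exist for some $j\ge1$. Let $L_{j-1}$ consist of the vectors of $L_j$ orthogonal to $b_{z_j}$. For $w\in V(T)$ and $J\subseteq[j-1]$, we have
\[
\ip{a^j_{w,J}}{b_{z_j}}\le0<\ip{a^j_{w,J\cup\{j\}}}{b_{z_j}} .
\]
So $\dim L_{j-1}=\dim L_j-1$, and the segment from $a^j_{w,J}$ to $a^j_{w,J\cup\{j\}}$ meets $L_{j-1}$. Let $a^{j-1}_{w,J}$ be the point where it does. Against each $b_{w'}$, and each $b_{z_i}$ with $i<j$, the two endpoints have inner products that are both positive or both nonpositive. Convex combinations preserve either property, so \eqref{eq:lb} holds for $j-1$.

The vectors $a^0_{w,\emptyset}$ and the orthogonal projections of the vectors $b_w$ onto $L_0$ form a reachability embedding of $T$ in dimension $d-t+1$. Lemma~\ref{lem:tree} gives $d\ge t+3$. By Theorem~\ref{thm:upper}, the treewidth of $G_t$ is therefore exactly $t$.
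\end{proof}

Adding isolated vertices extends the lower bound to every larger number of vertices.

\appendix
\section{Other Related Works}\label{app:related}

\paragraph{Reachability and treewidth.}
\citet{felsner} proved that posets whose cover graphs have bounded treewidth have bounded Boolean dimension, and \citet{joret} extended this to posets of bounded cliquewidth. These results also describe reachability by a number of coordinates independent of $n$. Their decoder is a Boolean function of comparisons in several linear orders, whereas a reachability embedding must use the sign of one inner product.

\paragraph{Inner-product representations of graphs.}
Dot product representations encode adjacency in an undirected graph by thresholding an inner product. \citet{fiduccia} bound the dimension for chordal graphs in terms of the clique number, and \citet{kang} determine it for planar graphs. These results concern adjacency. They do not give bounds for reachability, since even a directed path has a complete graph as its transitive closure.

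\paragraph{Techniques.}
Inserting vertices along an elimination order at rapidly separating scales is a familiar way to build geometric representations of graphs. The kernel $-(\tau-\sigma)^2$ underlies the classical rank-three representation of the signed identity matrix (see \citealp{alon}), and \citet{gokhale} use a related quadratic for rooted trees. The convex-combination step in Section~\ref{sec:lower} is the usual restriction of a hyperplane arrangement to one of its hyperplanes. The new ingredient in the upper bound is the invariant (P1)--(P4), which lets every bag reuse the same $t+3$ dimensions while reachability propagates through the sums in \eqref{eq:rec}.

\end{document}
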